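# WORST-CASE NOISE AMPLIFICATION BY CONVEX REGULARIZERS IN SMALL STEP-SIZE PROXIMAL DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Without regularization, the steady-state variance of a diffusion network with small step-size $\mu$ is $\frac{\mu}{2}\mathrm{Tr}(H^{-1}\Sigma)$ to first order, where $H$ is the aggregate Hessian and $\Sigma$ the aggregate gradient-noise covariance. We ask what replaces this expression when the agents apply arbitrary convex regularizers through proximal steps. For smooth, strongly convex risks and independent, mean-square Lipschitz gradient noise, we bound the variance by $\frac{\mu}{2}\mathcal V(H,\Sigma)+o(\mu)$ for an explicit function $\mathcal V$. The regularizers may be agent-specific, extended-valued and dependent on $\mu$, provided that the noise-free fixed points approach a common limit as $\mu\to0$. When $\Sigma\propto H^\alpha$ with $\alpha\le1$, the bound equals the classical expression. In general it is larger, and the excess cannot be avoided. For every pair $(H,\Sigma)$, the bound is attained within a universal constant factor on sufficiently many independent copies of a quadratic Gaussian model, by a regularizer that is rescaled with $\mu$. Such a regularizer can be minimized at the true model, create no bias, and still multiply the mean-square deviation by a factor of the order of the condition number.

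***Index Terms***— Distributed optimization, proximal diffusion, convex regularization, gradient noise, steady-state variance, energy conservation.

## 1. INTRODUCTION AND RELATED WORK

Let $N$ agents be linked by a primitive, left-stochastic matrix $A=[a_{\ell k}]$ with Perron vector $p$, so that $Ap=p$, $\mathbb 1^{\mathsf T}p=1$ and $p_k>0$. Agent $k$ holds a risk $J_k$ on $\mathbb R^M$ and a convex regularizer $R_k$. It observes $\nabla J_k$ in the presence of gradient noise $\boldsymbol s_{k,i}$. The proximal diffusion strategy of Vlaski and Sayed [1] is

$$\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}-\mu\nabla J_k(\boldsymbol w_{k,i-1})-\mu\,\boldsymbol s_{k,i}(\boldsymbol w_{k,i-1})\tag{1a}$$

$$\boldsymbol\phi_{k,i}=\mathrm{prox}_{\mu R_k}(\boldsymbol\psi_{k,i})\tag{1b}$$

$$\boldsymbol w_{k,i}=\sum_{\ell=1}^Na_{\ell k}\boldsymbol\phi_{\ell,i}\tag{1c}$$

where $\mathrm{prox}_{\mu R}(x)=\arg\min_u\{R(u)+\|x-u\|^2/(2\mu)\}$. Boldface marks the random iterates and the noise.

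Let $w^o$ minimize $\sum_kp_kJ_k$. When all $R_k=0$, and under standard regularity conditions, the mean-square deviation (MSD) of every agent is [2, 3]

$$\lim_{i\to\infty}\mathbb E\|\boldsymbol w_{k,i}-w^o\|^2=\frac\mu2\mathcal V_0+o(\mu),\qquad\mathcal V_0\triangleq\mathrm{Tr}(H^{-1}\Sigma).\tag{2}$$

Here, with $w^\star=w^o$,

$$H\triangleq\sum_kp_k\nabla^2J_k(w^\star),\qquad\Sigma\triangleq\sum_kp_k^2\,\mathrm{Cov}\big(\boldsymbol s_{k,i}(w^\star)\big).\tag{3}$$

The leading term in (2) is entirely variance. It is the expression used to compare strategies and to design combination weights.

### 1.1. The Effect of Regularization on Variance

A regularizer is normally expected to lower the variance at the price of some bias. Since (1b) is non-expansive, one might expect $\frac\mu2\mathcal V_0$ to bound the variance for every convex regularizer. This article examines whether it does.

The analysis in [1] gives an $O(\mu)$ error for Lipschitz regularizers scaled by $\mu^\nu$ with $\nu\ge1/2$. Later work treats general convex regularizers by smoothing [4] and non-smooth risks by subgradients [5]. These bounds measure curvature and noise through scalar constants. A bound of that type can exceed (2) by the condition number of $H$, so it does not decide the question. The exact worst-case objective gaps in [6] are likewise stated in terms of scalar constants.

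Finer results need more structure. Suitably tuned sparsity penalties are known to improve LMS filters and networks [7, 8]. First-order MSD expressions are available for subspace constraints [9], and asymptotic normality holds for decaying step-sizes near a smooth active manifold [10]. For non-smooth contractive recursions with constant step-size, the scaled steady state has a limit law, which is generally not explicit [11]. The closest general comparison is the Brascamp–Lieb inequality [12]. It shows that a convex potential cannot increase the stationary covariance of a continuous-time gradient flow with quadratic cost and *isotropic* noise. It relies on an explicit stationary density, which is unavailable for general $\Sigma$. We are not aware of an earlier characterization of the worst case for general $(H,\Sigma)$, even for one agent.

Our upper bound combines energy-conservation arguments of the kind used for LMS [13] with the method of bounding variances through gradients along the dynamics [14]. The function $\Phi$ below is known in matrix hypothesis testing as a relative Lorenz curve [15].

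## 2. THE MODEL AND THE VARIANCE BOUND

Let $P_k$ be the steady-state covariance matrix of $\boldsymbol w_{k,i}$, and let $\kappa$ be the condition number of $H$. For a fixed network and $\mu\to0$, we prove the following.

- In Section 4.1, we show under Assumptions 1–3 that $\mathrm{Tr}P_k\le\frac\mu2\mathcal V(H,\Sigma)+o(\mu)$, with $\mathcal V$ given by (7).
- In Sections 4.2 and 4.3, we show that for every $(H,\Sigma)$ this bound is attained within a universal factor. The construction uses $n\ge C\kappa^2$ independent copies of a quadratic Gaussian model and a regularizer rescaled with $\mu$.
- In Section 5, we take $\Sigma\propto H^\alpha$. For $\alpha\le1$ the variance never exceeds $\frac\mu2\mathcal V_0$ to first order. For $\alpha>1$ the largest amplification factor, over all dimensions, is of order $\kappa^{\min\{\alpha-1,1\}}$.

**Assumption 1** (Risks). *Each $J_k$ is twice continuously differentiable, and $0\prec\lambda_{\min}I\preceq\nabla^2J_k(w)\preceq\lambda_{\max}I$ for all $w$.*

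**Assumption 2** (Gradient Noise). *The random functions $\boldsymbol s_{k,i}(\cdot)$ are independent over $k$ and $i$, and identically distributed over $i$. For all $w,w'$,*

$$\mathbb E\,\boldsymbol s_{k,i}(w)=0,\quad\mathbb E\|\boldsymbol s_{k,i}(w)\|^2<\infty,\quad\mathbb E\|\boldsymbol s_{k,i}(w)-\boldsymbol s_{k,i}(w')\|^2\le\beta^2\|w-w'\|^2.\tag{4}$$

This is stronger than the martingale-difference condition in [1]. It requires no density and no higher moments.

For small $\mu$, the noise-free version of (1) is a contraction. We denote its fixed point by $w_\infty=\mathrm{col}\{w_{k,\infty}\}$.

**Assumption 3** (Regularizers). *Each $R_k$ is proper, closed and convex, and may depend on $\mu$ in any way. There is a vector $w^\star$ such that $w_{k,\infty}\to w^\star$ for all $k$ as $\mu\to0$.*

The matrices (3) are evaluated at this $w^\star$. The assumption holds with $w^\star=w^o$ for $R_k=\delta\mu^\nu R_k^{\rm org}$ with $R_k^{\rm org}$ Lipschitz and $\nu>0$. Indeed, in that case $\|w_{k,\infty}-w^o\|^2=O(\mu^{2\nu})+O(\mu^2)$ [1, Thm. 1].

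It also holds for fixed regularizers whose domains share a point, with $w^\star$ the minimizer of $\sum_kp_kJ_k^{\rm reg}$, where $J_k^{\rm reg}=J_k+R_k$. To see this, take $\mu\lambda_{\max}\le1/2$. The optimality condition for (1b) and the descent lemma give

$$2\mu\big[J_k^{\rm reg}(\phi_{k,\infty})-J_k^{\rm reg}(w^\star)\big]+\tfrac12\|\phi_{k,\infty}-w_{k,\infty}\|^2\le\|w_{k,\infty}-w^\star\|^2-\|\phi_{k,\infty}-w^\star\|^2.\tag{5}$$

The $p$-weighted sum of the right-hand sides is non-positive by Jensen's inequality. The $J_k^{\rm reg}$ are coercive and bounded below, so the $\phi_{k,\infty}$ stay bounded and $\phi_{k,\infty}-w_{k,\infty}\to0$. By primitivity, the agents agree at every limit point. By lower semicontinuity, their common value is $w^\star$.

**Definition 1.** (Variance Bound) Let $h_1\le\dots\le h_M$ be the eigenvalues of $H$, with orthonormal eigenvectors $e_j$. Put $u_j=h_1+\dots+h_j$, $u_0=0$ and $1/h_{M+1}=0$. Writing $\mathrm{Tr}(X)_+$ for the sum of the positive eigenvalues of $X$, define

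$$F(t)\triangleq\mathrm{Tr}(\Sigma-tH)_+,\qquad\Phi(u)\triangleq\inf_{t\ge0}\{tu+F(t)\},\tag{6}$$

$$\mathcal V(H,\Sigma)\triangleq\sum_{j=1}^M\Big(\frac1{h_j}-\frac1{h_{j+1}}\Big)\Phi(u_j)=\sum_{j=1}^M\frac{\Phi(u_j)-\Phi(u_{j-1})}{h_j}.\tag{7}$$

□

To interpret (7), let $T_j=e_j^{\mathsf T}\Sigma e_j/h_j$ be the noise-to-curvature ratio of mode $j$, so that $\mathcal V_0=\sum_jT_j$. If $\Sigma$ is diagonal in the basis $\{e_j\}$, then $\Phi$ is piecewise linear on $[0,u_M]$. Its slopes are the $T_j$ in decreasing order, and slope $T_j$ occupies an interval of length $h_j$. Thus $\mathcal V$ is what $\mathcal V_0$ becomes when the noise power with the highest ratio is reassigned to the flattest modes.

We record some elementary properties. The function $\Phi$ is non-decreasing and satisfies $\Phi(u)\le\min\{\mathrm{Tr}\,\Sigma,\,T_{\max}u\}$, where $T_{\max}$ is the largest eigenvalue of $H^{-1}\Sigma$. Since $\mathrm{Tr}(E(\Sigma-tH))\le F(t)$ for $0\preceq E\preceq I$,

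$$\mathrm{Tr}(E\Sigma)\le\Phi(\mathrm{Tr}(EH))\qquad\text{for all }0\preceq E\preceq I.\tag{8}$$

Taking $E=\sum_{m\le j}e_me_m^{\mathsf T}$ in (8), and using the two upper bounds on $\Phi$, we obtain

$$\mathcal V_0\le\mathcal V\le\min\{\kappa\mathcal V_0,\;MT_{\max}\}.\tag{9}$$

Finally, the first sum in (7) shows that $\mathcal V(I_n\otimes H,I_n\otimes\Sigma)=n\mathcal V(H,\Sigma)$.

## 3. OPERATOR REPRESENTATION OF THE NOISE RESPONSE

For a block vector $x=\mathrm{col}\{x_1,\dots,x_N\}$, write

$$\|x\|_p^2=\sum_\ell p_\ell\|x_\ell\|^2,\qquad\bar x=\sum_\ell p_\ell x_\ell,\qquad\check x=x-\mathbb 1\otimes\bar x,$$

and let $\langle\cdot,\cdot\rangle_p$ be the associated inner product. Put $\mathcal A=A\otimes I_M$ and $\gamma=1-\mu\lambda_{\min}$. By Jensen's inequality, $\mathcal A^{\mathsf T}$ is non-expansive in $\|\cdot\|_p$. Throughout, $\mu$ is small, and constants $C$ do not depend on it.

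Consider two runs of (1) with the same regularizers and with conditionally centered noise vectors $\boldsymbol s_i$ and $\boldsymbol s_i'$. They satisfy

$$\mathbb E\|\boldsymbol w_i-\boldsymbol w_i'\|_p^2\le\gamma^2\,\mathbb E\|\boldsymbol w_{i-1}-\boldsymbol w_{i-1}'\|_p^2+\mu^2\,\mathbb E\|\boldsymbol s_i-\boldsymbol s_i'\|_p^2.\tag{10}$$

By (4) and (10), the recursion contracts the quadratic Wasserstein distance. It therefore has a unique stationary law with finite second moment, and $P_k$ is well defined. Taking $\boldsymbol s_i'=0$ and $\boldsymbol w_i'=w_\infty$ shows that $\mathbb E\|\boldsymbol w_i-w_\infty\|_p^2=O(\mu)$ in steady state.

**Definition 2.** (Surrogate Recursion) Fix $\epsilon\in(0,1)$. Form $\boldsymbol n_{k,i}$ by truncating $\boldsymbol s_{k,i}(w^\star)$, recentering it, and adding a small independent isotropic Gaussian vector, so that $\mathbb E\|\boldsymbol n_{k,i}-\boldsymbol s_{k,i}(w^\star)\|^2\le\epsilon^2$. The surrogate recursion is (1) driven by the additive noise $\boldsymbol n_{k,i}$. Let $P_k'$ and $\Sigma'$ be its counterparts of $P_k$ and $\Sigma$. □

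A similar reduction to additive noise is used in [11]. By (10), the steady-state mean-square distance between the two recursions is at most $(\mu/\lambda_{\min})(2\epsilon^2+o(1))$. Hence, with $C$ independent of $\epsilon$,

$$\|P_k-P_k'\|\le C\mu(\epsilon+o(1)),\qquad\|\Sigma-\Sigma'\|\le C\epsilon.\tag{11}$$

The convolution of a compactly supported law with an isotropic Gaussian satisfies a Poincaré inequality [16, Thm. 1.2]. Thus there is $C_\epsilon<\infty$ such that $\boldsymbol n_i=\mathrm{col}\{\boldsymbol n_{k,i}\}$ obeys

$$\mathrm{Var}\,g(\boldsymbol n_i)\le C_\epsilon\,\mathbb E\|\nabla g(\boldsymbol n_i)\|^2\qquad\text{for all Lipschitz }g.\tag{12}$$

Until the end of Section 4.1, the iterates are those of the stationary surrogate recursion, indexed by $i\in\mathbb Z$. By pathwise contraction, $\boldsymbol w_i$ is measurable with respect to $\mathcal F_i=\sigma(\boldsymbol n_j:j\le i)$.

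Let $\mathcal H_i=\mathrm{diag}\{\nabla^2J_\ell(\boldsymbol w_{\ell,i})\}$ and $\mathcal H^\star=\mathrm{diag}\{\nabla^2J_\ell(w^\star)\}$. Because $\boldsymbol\psi_i$ has a density, the block proximal map is almost surely differentiable at $\boldsymbol\psi_i$. Denote its block-diagonal Jacobian by $\mathcal D_i$. The map $2\,\mathrm{prox}-\mathrm{Id}$ is non-expansive, so $\|2\mathcal D_i-I\|\le1$, and the same holds for $\mathcal D_i^{\mathsf T}$.

**Definition 3.** (Response Operator) Fix an agent $k$. For $t\ge0$, let $Z_t\in\mathbb R^{M\times M}$ be the Jacobian of $\boldsymbol w_{k,0}$ with respect to a common shift of $\boldsymbol\psi_{1,-t},\dots,\boldsymbol\psi_{N,-t}$. □

Both $Z_t$ and its transpose are generated by cascades of the following form.

**Lemma 1** (Energy Balance). *Let $B$ be a primitive non-negative matrix with $B\mathbb 1=\mathbb 1$ and $p^{\mathsf T}B=p^{\mathsf T}$, and put $\mathcal B=B\otimes I_M$. Suppose that*

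$$x_{t+1}=D_t'\,\mathcal B\,D_t\,(I-\mu K_t)\,x_t,\tag{13}$$

*where $D_t,D_t',K_t$ are block diagonal, $\|2D_t-I\|\le1$, $\|2D_t'-I\|\le1$ and $\lambda_{\min}I\preceq K_t\preceq\lambda_{\max}I$. Then*

$$\|x_t\|_p\le\gamma^t\|x_0\|_p,\qquad\sum_{t\ge0}\|x_t\|_p\|\check x_t\|_p\le C\mu^{-1/2}\|x_0\|_p^2.\tag{14}$$

*Moreover, for $z_t=\bar x_t$ and also for $z_t=x_{k,t}$,*

$$2\mu\sum_{t\ge0}z_t^{\mathsf T}Hz_t\le\Big(1+C\sqrt\mu+2\mu\sum_{t\ge0}\gamma^{2t}\|K_t-\mathcal H^\star\|\Big)\|x_0\|_p^2.\tag{15}$$

*Proof.* The first bound in (14) is immediate. The condition $\|2D-I\|\le1$ is equivalent to $\|Dx\|^2+\|x-Dx\|^2\le\|x\|^2$ for all $x$. Put $x_t'=(I-\mu K_t)x_t$ and $x_t''=\mathcal BD_tx_t'$. Then

$$\|x_t\|_p^2-\|x_{t+1}\|_p^2\ge\mu(2-\mu\lambda_{\max})\langle x_t,K_tx_t\rangle_p+\|x_t'-D_tx_t'\|_p^2+\|x_t''-D_t'x_t''\|_p^2.\tag{16}$$

We also have

$$x_{t+1}-\mathcal Bx_t=(D_t'x_t''-x_t'')+\mathcal B(D_tx_t'-x_t')-\mu\mathcal BK_tx_t.$$

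The squared norm of this vector is at most three times the right-hand side of (16). Hence $\sum_t\|x_{t+1}-\mathcal Bx_t\|_p^2\le3\|x_0\|_p^2$.

The sequence $\check x_t$ is the state of the stable linear system with matrix $(B-\mathbb 1p^{\mathsf T})\otimes I_M$, driven by a projection of this input. Young's convolution inequality gives $\sum_t\|\check x_t\|_p^2\le C\|x_0\|_p^2$. Cauchy–Schwarz then gives the second bound in (14).

For either choice of $z_t$,

$$z_t^{\mathsf T}Hz_t=\langle\mathbb 1\otimes z_t,\mathcal H^\star(\mathbb 1\otimes z_t)\rangle_p\le\langle x_t,K_tx_t\rangle_p+\|K_t-\mathcal H^\star\|\,\|x_t\|_p^2+C\|x_t\|_p\|\check x_t\|_p.$$

Summing over $t$ and using (14) and (16) yields (15). □

## 4. MAIN RESULTS

### 4.1. Upper Bound for Arbitrary Convex Regularizers

We apply the energy balance once forward and once backward in time. In the next two lemmas, $\epsilon$ is fixed and $\mu\to0$.

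**Lemma 2** (Two-Sided Energy Bound).

$$2\mu\sum_{t\ge0}\mathbb E[Z_t^{\mathsf T}HZ_t]\preceq(1+o(1))I,\qquad2\mu\sum_{t\ge0}\mathbb E[Z_tHZ_t^{\mathsf T}]\preceq(1+o(1))I.\tag{17}$$

*Proof.* The Hessians are bounded and continuous, and $\boldsymbol w_{\ell,i}\to w^\star$ in mean square. Thus $\mathbb E\|\mathcal H_i-\mathcal H^\star\|=o(1)$. In both applications below, the last term in parentheses in (15) therefore has expectation $o(1)$. Fix a unit vector $b$.

*Forward.* Shift $\boldsymbol\psi_0$ in the direction $\mathbb 1\otimes b$. The derivative $x_t$ of $\boldsymbol w_t$ satisfies $\|x_0\|_p\le1$ and

$$x_{t+1}=\mathcal A^{\mathsf T}\mathcal D_{t+1}(I-\mu\mathcal H_t)x_t.$$

By stationarity, $x_{k,t}$ has the law of $Z_tb$. The first inequality follows from (15) with $B=A^{\mathsf T}$.

*Backward.* Let $q_t$ be the gradient of $b^{\mathsf T}\boldsymbol w_{k,0}$ with respect to $\boldsymbol\psi_{-t}$. Then

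$$q_0=\mathcal D_0^{\mathsf T}\mathrm{col}\{a_{\ell k}b\}_{\ell=1}^N,\qquad q_{t+1}=\mathcal D_{-t-1}^{\mathsf T}\,\mathcal A\,(I-\mu\mathcal H_{-t-1})\,q_t.\tag{18}$$

The blocks $y_{\ell,t}=q_{\ell,t}/p_\ell$ obey (13) with $B=\mathrm{diag}(p)^{-1}A\,\mathrm{diag}(p)$, and $\bar y_t=Z_t^{\mathsf T}b$. Recursion (18) also gives $\|q_{\ell,t}\|\le[A^{t+1}]_{\ell k}$. Hence

$$\|y_t\|_p^2\le\sum_\ell\frac{[A^{t+1}]_{\ell k}^2}{p_\ell}\longrightarrow1\qquad(t\to\infty).$$

Apply (15) from a fixed lag $t_0$ onward. The earlier lags contribute $O(\mu t_0)$. Letting $\mu\to0$ and then $t_0\to\infty$ proves the second inequality. □

The next lemma shows that the Poincaré constant in (12) does not enter the leading term of the variance.

**Lemma 3** (Variance and Response).

$$P_k'\preceq(1+\epsilon)\,\mu^2\sum_{t\ge0}\mathbb E[Z_t\Sigma'Z_t^{\mathsf T}]+O(\mu^{3/2})\,I.\tag{19}$$

*Proof.* Let $f=b^{\mathsf T}\boldsymbol w_{k,0}$ with $\|b\|=1$, and keep $q_t$ and $y_t$ as above. Put

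$$m_t=\mathbb E[q_t|\mathcal F_{-t}],\qquad\widehat m_t=\mathbb E[q_t|\mathcal F_{-t-1}],\qquad\mathcal S=\mathrm{Cov}(\boldsymbol n_i).$$

Given $\mathcal F_{-t-1}$, the variable $\mathbb E[f|\mathcal F_{-t}]$ is a Lipschitz function of $\boldsymbol n_{-t}$. Differentiation under the expectation shows that its gradient is $-\mu m_t$ almost everywhere. Split this function into the linear part $-\mu\widehat m_t^{\mathsf T}\boldsymbol n_{-t}$ and a remainder, and apply (12) to the remainder only. Summing the variances of the martingale increments of $f$ gives

$$\mathrm{Var}f\le(1+\epsilon)\mu^2\sum_t\mathbb E[\widehat m_t^{\mathsf T}\mathcal S\widehat m_t]+(1+\epsilon^{-1})C_\epsilon\,\mu^2\sum_t\mathbb E\|m_t-\widehat m_t\|^2.\tag{20}$$

The matrix that maps $q_t$ to $q_{t+1}$ in (18) is $\mathcal F_{-t-1}$-measurable, so it maps $\widehat m_t$ to $m_{t+1}$. It is non-expansive in the norm $\|q\|_*^2=\sum_\ell\|q_\ell\|^2/p_\ell$. Therefore

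$$\mathbb E\|m_t-\widehat m_t\|_*^2=\mathbb E\|m_t\|_*^2-\mathbb E\|\widehat m_t\|_*^2\le\mathbb E\|m_t\|_*^2-\mathbb E\|m_{t+1}\|_*^2.$$

This telescopes, so the second term in (20) is $O(\mu^2)$.

In the first term, Jensen's inequality lets us replace $\widehat m_t$ by $q_t$. Since $\mathcal S$ is block diagonal,

$$q_t^{\mathsf T}\mathcal Sq_t\le\bar y_t^{\mathsf T}\Sigma'\bar y_t+C\|y_t\|_p\|\check y_t\|_p.$$

Now (14) and $\bar y_t=Z_t^{\mathsf T}b$ give (19). □

**Theorem 1** (Universal Variance Bound). *Under Assumptions 1–3, for every agent $k$ and every matrix $G$ with $0\preceq G\preceq H$,*

$$\limsup_{\mu\to0}\frac2\mu\mathrm{Tr}(GP_k)\le\Phi(\mathrm{Tr}\,G).\tag{21}$$

*Consequently,*

$$\mathrm{Tr}P_k\le\frac\mu2\mathcal V(H,\Sigma)+o(\mu),\qquad P_k\preceq\Big(\frac\mu2T_{\max}+o(\mu)\Big)I.\tag{22}$$

*Proof.* Let $E=2\mu\sum_t\mathbb E[Z_t^{\mathsf T}GZ_t]$. The two halves of (17) give

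$$0\preceq E\preceq(1+o(1))I,\qquad\mathrm{Tr}(EH)\le(1+o(1))\,\mathrm{Tr}\,G.$$

By (8), $\mathrm{Tr}(E\Sigma)\le(1+o(1))\Phi(\mathrm{Tr}\,G)$. By (11) and (19),

$$\frac2\mu\mathrm{Tr}(GP_k)\le(1+\epsilon)\,\mathrm{Tr}(E\Sigma)+C\epsilon+o(1),$$

with $C$ independent of $\epsilon$. Letting $\mu\to0$ and then $\epsilon\to0$ proves (21).

For the trace bound, apply (21) to $G_j=\sum_{m\le j}h_me_me_m^{\mathsf T}$ and use $\sum_j(1/h_j-1/h_{j+1})G_j=I$. For the matrix bound, take $G=h_1bb^{\mathsf T}$ with $\|b\|=1$ and use $\Phi(u)\le T_{\max}u$. □

### 4.2. A Regularizer That Transfers Noise

For the lower bounds we use *quadratic Gaussian models*. In these, $J_k(w)=\frac12w^{\mathsf T}H_kw$ with $H_k\succ0$, and the noise is additive with law $\mathcal N(0,S_k)$. Thus $w^o=0$, $H=\sum_kp_kH_k$ and $\Sigma=\sum_kp_k^2S_k$.

Call $\rho$ *admissible* if it is convex, is minimized at $0$, and has a Lipschitz gradient. For such $\rho$ and a standard Brownian motion $\boldsymbol W$, the equation

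$$d\boldsymbol x=-\big(H\boldsymbol x+\nabla\rho(\boldsymbol x)\big)dt+\sqrt{2\Sigma}\,d\boldsymbol W\tag{23}$$

has a strongly monotone drift. It therefore has a unique stationary law, with finite second moment.

**Lemma 4** (Realization by the Network). *Let $\rho$ be admissible and put $\rho_L(x)=\min_y\{\rho(y)+L\|x-y\|\}$. In a quadratic Gaussian model, let every agent use*

$$R_k(w)=\frac\mu2\,\rho_L\big(\sqrt{2/\mu}\;w\big).\tag{24}$$

*Then $w_\infty=0$, and the stationary solution of (23) satisfies*

$$\lim_{L\to\infty}\limsup_{\mu\to0}\Big\|\frac2\mu P_k-\mathrm{Cov}(\boldsymbol x)\Big\|=0.$$

*Proof.* The function $\rho_L$ is $L$-Lipschitz and minimized at $0$, so $w_\infty=0$. Its conjugate is the strongly convex function $\rho^*$ restricted to the ball of radius $L$. Hence $\nabla\rho_L$ is Lipschitz and equals $\nabla\rho$ wherever $\|\nabla\rho\|\le L$. By dominated convergence, $r_L\triangleq\|\nabla\rho_L(\boldsymbol x)-\nabla\rho(\boldsymbol x)\|_{L^2}\to0$.

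Fix $L$ and put $\boldsymbol x_{k,i}=\sqrt{2/\mu}\,\boldsymbol w_{k,i}$ in steady state. All orders below are in $L^2$. These vectors are $O(1)$, and steps (1a)–(1b) move them by $O(\sqrt\mu)$. By primitivity, they lie within $O(\sqrt\mu)$ of their centroid. Thus

$$\bar{\boldsymbol x}_i=\bar{\boldsymbol x}_{i-1}-\mu\big(H\bar{\boldsymbol x}_{i-1}+\nabla\rho_L(\bar{\boldsymbol x}_{i-1})\big)-\sqrt{2\mu}\sum_\ell p_\ell\boldsymbol s_{\ell,i}+O(\mu^{3/2}).$$

Couple the Gaussian term with the increment of $\sqrt{2\Sigma}\,\boldsymbol W$ over $[(i-1)\mu,i\mu]$. Then $\boldsymbol x(i\mu)$ satisfies the same recursion with an error of at most $\mu r_L+O(\mu^{3/2})$. For small $\mu$, the deterministic part of the recursion contracts by the factor $1-\mu h_1$. Therefore

$$\limsup_{i\to\infty}\|\bar{\boldsymbol x}_i-\boldsymbol x(i\mu)\|_{L^2}\le r_L/h_1+O(\sqrt\mu),$$

which proves the claim. □

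The gradients of (24) are uniformly $O(\mu^{1/2})$, which is the size allowed in [1]. Unlike the regularizers there, (24) is also rescaled in its argument.

The next construction is a stabilized matrix-fractional function. It uses products of $2d$ noisy coordinates with large curvature to excite $d^2$ coordinates with small curvature.

**Lemma 5** (Noise Transfer). *There is a universal $\theta\in(0,1)$ with the following property. Let $g\ge h>0$, $d=\lfloor g/h\rfloor$, $\tau>0$ and $0\le T\le\theta\tau$. Consider (23) in the variables $x=(y,z,X)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^{d\times d}$, with*

$$H=\mathrm{diag}\{gI_{2d},\,hI_{d^2}\},\qquad\Sigma=\mathrm{diag}\{g\tau I_{2d},\,hTI_{d^2}\}.$$

*There is an admissible $\rho$ for which the stationary solution satisfies*

$$\mathbb E\|\boldsymbol X-\mathbb E\boldsymbol X\|_F^2\ge\theta d^2\tau/36.\tag{25}$$

*This $\rho$ is invariant under $(y,z,X)\mapsto(-y,z,-X)$ and $(y,z,X)\mapsto(y,-z,-X)$.*

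*Proof.* Rescale time and space so that $g=\tau=1$. Then $1/(2d)<h\le1/d$ and $T\le\theta$. In this proof, constants $C$ are universal and independent of $\theta$.

*Step 1: the regularizer.* Put $\varepsilon=\sqrt{\theta h}$ and $\xi=(y,z)$. For $\zeta=(\zeta_1,\zeta_2)\in\mathbb R^{2d}$, define the affine function

$$\ell_\zeta(\xi,X)=\zeta^{\mathsf T}\xi+\varepsilon\,\zeta_1^{\mathsf T}X\zeta_2-\tfrac12\|\zeta\|^2-\frac{\theta^2}{d}\|\zeta\|^4.\tag{26}$$

The function $\rho_0=\sup_\zeta\ell_\zeta$ is finite, convex, non-negative and zero at the origin. It has the stated symmetries. Let $\rho$ be its Moreau envelope with parameter $r>0$. Then $\rho$ is admissible, has the same symmetries, and satisfies

$$\ell_\zeta-\tfrac r2\|\nabla\ell_\zeta\|^2\le\rho\le\rho_0\qquad\text{for every }\zeta.\tag{27}$$

*Step 2: a reference process.* Replace $\nabla\rho$ in (23) by $\nabla\ell_\zeta=(\zeta,\varepsilon\zeta_1\zeta_2^{\mathsf T})$, evaluated at $\zeta=\xi$. Keep the same Brownian motion. This gives a stationary process $x^\circ=(\xi^\circ,X^\circ)$ with

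$$d\xi^\circ=-2\xi^\circ dt+\sqrt2\,d\boldsymbol W_1,\qquad dX^\circ=-(hX^\circ+\varepsilon\,y^\circ z^{\circ\mathsf T})\,dt+\sqrt{2hT}\,d\boldsymbol W_2.$$

The entries of $\xi^\circ$ are independent, with autocovariance $\frac12e^{-2|t|}$. At time $0$ we have $X^\circ=X_1+X_2$, where

$$X_1=-\varepsilon\int_0^\infty e^{-ht}\,y^\circ(-t)\,z^\circ(-t)^{\mathsf T}dt$$

and $X_2$ is an independent matrix with i.i.d. $\mathcal N(0,T)$ entries. Each entry of $X_1$ has mean zero and variance $\varepsilon^2/(4h(h+4))$. Hence

$$\mathbb EX^\circ=0,\qquad\mathbb E\|X^\circ\|_F^2\ge\theta d^2/20.\tag{28}$$

We also need the operator norm of $X^\circ$. Suppose that $Y$ has $d$ independent centered Gaussian rows in a separable Hilbert space, each with covariance operator $\Gamma$. Chevet's inequality and Gaussian concentration [17] give

$$(\mathbb E\|Y\|^{12})^{1/6}\le C(\mathrm{Tr}\,\Gamma+d\|\Gamma\|).\tag{29}$$

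Now $X_1=-\varepsilon Y_1Y_2^*$, where the rows of $Y_1$ and $Y_2$ are the entries of $e^{-ht/2}y^\circ(-t)$ and $e^{-ht/2}z^\circ(-t)$, viewed in $L^2(0,\infty)$. Their covariance kernel is $\frac12e^{-h(t+s)/2-2|t-s|}$. Thus $\mathrm{Tr}\,\Gamma=1/(2h)\le d$, and Schur's test gives $\|\Gamma\|\le1/2$. Applying (29) to $Y_1$, $Y_2$ and $X_2$ shows that $\chi\triangleq\varepsilon\|X^\circ\|$ satisfies

$$(\mathbb E\chi^6)^{1/6}\le C\varepsilon^2d+C\varepsilon\sqrt{\theta d}\le C\theta.\tag{30}$$

*Step 3: the choice $\zeta=\xi^\circ$ nearly attains the supremum.* Let $Q(\zeta)=\varepsilon\zeta_1^{\mathsf T}X^\circ\zeta_2$, so that $|Q(\zeta)|\le\frac\chi2\|\zeta\|^2$. The gap $\Lambda=\rho_0(x^\circ)-\ell_{\xi^\circ}(x^\circ)$ equals

$$\Lambda=\frac{\theta^2}d\|\xi^\circ\|^4+\sup_\zeta\Big\{Q(\zeta)-Q(\xi^\circ)-\tfrac12\|\zeta-\xi^\circ\|^2-\frac{\theta^2}d\|\zeta\|^4\Big\}.$$

If $\chi\le1/2$, put $s=\|\zeta-\xi^\circ\|$. The expression in braces is at most $\chi\|\xi^\circ\|s-s^2/4\le\chi^2\|\xi^\circ\|^2$.

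If $\chi>1/2$, it is at most

$$\frac\chi2\|\xi^\circ\|^2+\sup_{s\ge0}\Big\{\frac\chi2s^2-\frac{\theta^2}ds^4\Big\}=\frac\chi2\|\xi^\circ\|^2+\frac{d\chi^2}{16\theta^2}\le\chi^2\|\xi^\circ\|^2+\frac{d\chi^6}{\theta^2}.$$

With (30) and $\mathbb E\|\xi^\circ\|^4\le Cd^2$, we obtain $\mathbb E\Lambda\le C\theta^2d$. The reference process does not depend on $r$, so we may choose $r$ with $r\,\mathbb E\|\nabla\ell_{\xi^\circ}\|^2\le\theta^2d$.

*Step 4: comparison.* Let $\Delta=\boldsymbol x-x^\circ$. Convexity and (27) give

$$\langle\nabla\rho(\boldsymbol x)-\nabla\ell_{\xi^\circ},\Delta\rangle\ge\rho(\boldsymbol x)-\rho(x^\circ)-\ell_{\xi^\circ}(\boldsymbol x)+\ell_{\xi^\circ}(x^\circ)\ge-\Lambda-\tfrac r2\|\nabla\ell_{\xi^\circ}\|^2.$$

The Brownian terms cancel in $\Delta$, and $H\succeq hI$. Hence

$$\tfrac12\tfrac d{dt}\|\Delta\|^2\le-h\|\Delta\|^2+\Lambda+\tfrac r2\|\nabla\ell_{\xi^\circ}\|^2.$$

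In steady state, $\mathbb E\|\Delta\|^2\le C\theta^2d/h\le C\theta^2d^2$. By (28) and the triangle inequality,

$$(\mathbb E\|\boldsymbol X-\mathbb E\boldsymbol X\|_F^2)^{1/2}\ge d\big(\sqrt{\theta/20}-C\theta\big).$$

This is at least $d\sqrt\theta/6$ for a sufficiently small universal $\theta$. □

### 4.3. Matching Lower Bound

Lemma 5 needs a diagonal Hessian and uses only the diagonal of the noise covariance. When $H$ and $\Sigma$ do not commute, we first add a quadratic regularizer that exposes a suitable basis.

**Lemma 6** (Diagonal Reduction). *There is a matrix $H'\succeq H$, with orthonormal eigenvectors $v_a$ and eigenvalues $g_a\le11h_M$, for which the following holds. If $F'$ and $\Phi'$ denote the functions (6) for the pair $\mathrm{diag}\{g_a\}$, $\mathrm{diag}\{v_a^{\mathsf T}\Sigma v_a\}$, then $\Phi\le176\,\Phi'$.*

*Proof.* Put $t_m=2^{-m}$ for $m\in\mathbb Z$, and set $V_m=\mathbb R^M$ whenever $t_m\ge T_{\max}$. Recursively split $V_{m-1}=U_m\oplus V_m$ orthogonally, where $U_m$ is the positive spectral subspace of the compression of $\Sigma-t_mH$ to $V_{m-1}$. As quadratic forms,

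$$\Sigma\preceq t_mH\ \text{ on }V_m,\qquad t_mH\preceq\Sigma\preceq2t_mH\ \text{ on }U_m.\tag{31}$$

The matrix $\Sigma$ vanishes on $U_\infty=\bigcap_mV_m$.

For $x\in U_m$ and $y\in U_{m'}$ with $m<m'\le\infty$, we have $x^{\mathsf T}(\Sigma-t_mH)y=0$. Cauchy–Schwarz and (31) then give

$$|x^{\mathsf T}Hy|=|x^{\mathsf T}\Sigma y|/t_m\le2^{1-(m'-m)/2}\,(x^{\mathsf T}Hx)^{1/2}(y^{\mathsf T}Hy)^{1/2}.$$

Let $\Pi_m$ be the orthogonal projector onto $U_m$. Since $1+4\sum_{j\ge1}2^{-j/2}<11$,

$$H\preceq H'\triangleq11\sum_{m\le\infty}\Pi_mH\Pi_m.$$

Choose the eigenvectors $v_a$ inside the spaces $U_m$. Then $g_a=11\,v_a^{\mathsf T}Hv_a$.

Given $t>0$, pick $m$ with $22t\le t_m<44t$, and let $\Pi$ project onto $V_m^\perp$. Every $v_a$ in the range of $\Pi$ satisfies $v_a^{\mathsf T}\Sigma v_a\ge t_mv_a^{\mathsf T}Hv_a\ge2tg_a$. Therefore

$$F'(t)\ge\tfrac12\mathrm{Tr}(\Pi\Sigma),\qquad t_m\mathrm{Tr}(\Pi H)\le\mathrm{Tr}(\Pi\Sigma).$$

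By (31),

$$\Sigma\preceq2\Pi\Sigma\Pi+2t_m(I-\Pi)H(I-\Pi)\preceq2\Pi\Sigma\Pi+4t_m\Pi H\Pi+4t_mH.$$

It follows that $F(176t)\le F(4t_m)\le6\,\mathrm{Tr}(\Pi\Sigma)\le12F'(t)$. Thus $\Phi(u)\le176\,(tu+F'(t))$ for every $t>0$, which proves the claim. □

**Theorem 2** (Tightness). *There are universal constants $c,C>0$ with the following property. Take any primitive left-stochastic $A$ and any quadratic Gaussian model $\{H_k,S_k\}$, with aggregate pair $(H,\Sigma)$. For $n\ge C\kappa^2$, consider its $n$-fold copy $\{I_n\otimes H_k,\,I_n\otimes S_k\}$. There is a convex regularizer of the form (24), minimized at $w^o$, such that for every agent*

$$\liminf_{\mu\to0}\frac2\mu\mathrm{Tr}P_k\ge c\,\mathcal V(I_n\otimes H,\,I_n\otimes\Sigma).\tag{32}$$

*Proof.* By Lemma 4, after halving the constant, it suffices to find an admissible $\rho$ for which the $n$-fold version of (23) has total variance at least $cn\mathcal V(H,\Sigma)$.

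*Step 1: an assignment of noise power.* Take $H'$ from Lemma 6 and put $\tau_a=v_a^{\mathsf T}\Sigma v_a/g_a$, ordered so that $\tau_1\ge\tau_2\ge\cdots$. Note that

$$\sum_a\tau_a=\mathrm{Tr}(H'^{-1}\Sigma)\le\mathcal V_0.\tag{33}$$

Lay intervals of lengths $g_1,g_2,\dots$ end to end, starting at $0$. Let $f_{aj}$ be the length of the overlap between the $a$-th interval and $[u_{j-1},u_j]$. Then $\sum_af_{aj}=h_j$ and $\sum_jf_{aj}\le g_a$. The slope of $\Phi'$ on the $a$-th interval is $\tau_a$, so

$$\mathcal V'\triangleq\sum_{a,j}\frac{f_{aj}\tau_a}{h_j}=\sum_j\Big(\frac1{h_j}-\frac1{h_{j+1}}\Big)\Phi'(u_j)\ge\frac{\mathcal V}{176}.\tag{34}$$

If $\mathcal V_0\ge\theta\mathcal V'/4$, then $\rho=0$ suffices, since it gives variance $n\mathcal V_0$. Assume from now on that $\mathcal V_0<\theta\mathcal V'/4$.

Call $(a,j)$ *good* if $f_{aj}\tau_a>0$, $g_a\ge h_j$ and $T_j\le\theta\tau_a$. Pairs with $g_a<h_j$ contribute at most $\sum_a\tau_a\le\mathcal V_0$ to (34). Pairs with $T_j>\theta\tau_a$ contribute at most $\mathcal V_0/\theta$. The good pairs therefore contribute at least $\mathcal V'/2$.

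*Step 2: the regularizer.* On each of the first $\lfloor n/2\rfloor$ copies, include the term $\frac12x^{\mathsf T}(H'-H)x$ in $\rho$ and use the coordinates $\{v_a\}$. On the other copies use the coordinates $\{e_j\}$. The linear part of the drift is now diagonal.

For each good pair, put

$$d_{aj}=\lfloor g_a/h_j\rfloor\le11\kappa,\qquad N_{aj}=\Big\lfloor\frac{nf_{aj}}{12\,h_jd_{aj}^2}\Big\rfloor.$$

Form $N_{aj}$ groups, each with $2d_{aj}$ coordinates of type $v_a$ and $d_{aj}^2$ coordinates of type $e_j$. Since $h_jd_{aj}\ge g_a/2$,

$$\sum_j2d_{aj}N_{aj}\le n/3,\qquad\sum_ad_{aj}^2N_{aj}\le n/12.$$

All groups can therefore be chosen disjoint. On each group, add to $\rho$ the function from Lemma 5 with $(g,h,\tau,T)=(g_a,h_j,\tau_a,T_j)$.

Each group obeys an autonomous equation. Its coordinates lie in distinct copies, so their driving noises are independent and (25) applies. Correlations between groups do not affect the sum of their variances. The total variance is thus at least

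$$\frac\theta{36}\sum_{\rm good}N_{aj}d_{aj}^2\tau_a\ge\frac\theta{36}\Big(\frac{n\mathcal V'}{24}-121\kappa^2\sum_{(a,j):\,f_{aj}>0}\tau_a\Big).\tag{35}$$

*Step 3: the rounding loss.* Every overlap begins either at the left end of the $a$-th interval or at a point $u_{j-1}$ with $j\ge2$. Overlaps of the first kind contribute at most $\mathcal V_0$ to the last sum in (35), by (33). For the second kind, monotonicity of the $\tau_a$ gives $\tau_a\le\sum_{a'}f_{a',j-1}\tau_{a'}/h_{j-1}$, so they contribute at most $\mathcal V'$.

The sum is therefore at most $2\mathcal V'$. For $n\ge12000\,\kappa^2$, expression (35) is at least $\theta n\mathcal V'/1728$. Together with (34), this proves (32). □

## 5. CONSEQUENCES AND EXAMPLES

Theorem 1 gives an explicit constant for the $O(\mu)$ guarantee of [1].

**Corollary 1** (Mean-Square Deviation). *Let Assumptions 1 and 2 hold. Let $R_k=\delta\mu^\nu R_k^{\rm org}$ with $\nu\ge1/2$, where $R_k^{\rm org}$ is convex and $\eta_k$-Lipschitz. Then*

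$$\lim_{i\to\infty}\mathbb E\|\boldsymbol w_{k,i}-w^o\|^2\le\frac\mu2\mathcal V(H,\Sigma)+\frac{\delta^2\mu^{2\nu}}{h_1^2}\Big(\sum_\ell p_\ell\eta_\ell\Big)^2+o(\mu).\tag{36}$$

*Proof.* In steady state, $\mathbb E\|\boldsymbol w_{\ell,i}-w^o\|^2=O(\mu)$ by [1, Thm. 1] and (10). The mean satisfies $\mathbb E\boldsymbol w_i=\mathcal A^{\mathsf T}\mathbb E\boldsymbol w_i+O(\mu)$, so the agents' means differ by $O(\mu)$. Stationarity of the centroid gives

$$\Big\|\sum_\ell p_\ell\,\mathbb E\nabla J_\ell(\boldsymbol w_{\ell,i})\Big\|\le\delta\mu^\nu\sum_\ell p_\ell\eta_\ell.$$

Because the Hessians are bounded and continuous, the vector on the left equals $H(\mathbb E\boldsymbol w_{k,i}-w^o)+o(\sqrt\mu)$. This bounds the bias, and (22) bounds the variance. □

**Corollary 2** (Threshold for Amplification). *Let Assumptions 1–3 hold, and let $\Sigma$ be a positive multiple of $H^\alpha$.*

*(a) If $\alpha\le1$, then $\mathrm{Tr}P_k\le\frac\mu2\mathcal V_0+o(\mu)$.*

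*(b) If $\alpha>1$, then $\mathrm{Tr}P_k\le\kappa^{\min\{\alpha-1,1\}}\frac\mu2\mathcal V_0+o(\mu)$.*

*(c) Conversely, let $\alpha>1$, let $\kappa$ be a positive integer, and fix any primitive left-stochastic $A$. There are a quadratic Gaussian model in dimension $\kappa^2+2\kappa$, with condition number $\kappa$ and $\Sigma=H^\alpha$, and a regularizer (24), such that every agent is exactly unbiased in steady state and its MSD is at least $c\,\kappa^{\min\{\alpha-1,1\}}\frac\mu2\mathcal V_0$ for small $\mu$. The constant $c>0$ is universal.*

*Proof.* For $\alpha\le1$, the ratios $T_j\propto h_j^{\alpha-1}$ are already in non-increasing order, so $\mathcal V=\mathcal V_0$. Part (b) follows from (9) and $MT_{\max}\le\kappa^{\alpha-1}\mathcal V_0$.

For (c), put $d=\kappa$, $H_k=H=\mathrm{diag}\{I_{2d},d^{-1}I_{d^2}\}$ and $S_k=H^\alpha/\|p\|^2$. Then

$$\mathcal V_0=2d+d^{3-\alpha}\le3\,d^{\,2-\min\{\alpha-1,1\}}.$$

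If $d^{1-\alpha}>\theta$, take $\rho=0$. Otherwise, Lemmas 4 and 5 give variance at least $\frac\mu2\theta d^2/72$ for large $L$ and small $\mu$. In both cases the recursion is invariant in law under the two sign changes of Lemma 5. Its stationary law is unique, so its mean is $w^o=0$. □

Two standard problems lie on opposite sides of this threshold.

*Diffusion LMS.* Let $J_k(w)=\mathbb E(\boldsymbol d_k-\boldsymbol u_kw)^2$ with $\boldsymbol d_k=\boldsymbol u_kw^o+\boldsymbol v_k$, and with data independent across agents and time. Suppose that the regressors have finite fourth moments and a common covariance $R_u\succ0$. Suppose also that $\boldsymbol v_k$ is centered, independent of $\boldsymbol u_k$, and has variance $\sigma_{v,k}^2$. At $w^o$ we have $\Sigma=2\big(\sum_\ell p_\ell^2\sigma_{v,\ell}^2\big)H$. For any convex regularizers with $w^\star=w^o$, (22) gives

$$P_k\preceq\Big(\mu\sum_\ell p_\ell^2\sigma_{v,\ell}^2+o(\mu)\Big)I.\tag{37}$$

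To first order, the right-hand side is the covariance of the unregularized network. No such regularizer raises the first-order variance in any direction, and the variance keeps the full gain from cooperation.

*Weighted mean estimation.* Let the loss be $\frac12(w-\boldsymbol d)^{\mathsf T}H(w-\boldsymbol d)$ with $\boldsymbol d\sim\mathcal N(w^o,I)$. Then $\Sigma\propto H^2$. For the matrix $H$ in Corollary 2(c), a convex regularizer that is minimized at $w^o$ and creates no bias multiplies the MSD by a factor of order $\kappa$.

The lower bounds rely on repeated eigenvalues, and their constants have not been optimized. Theorem 1 holds in every dimension, but we do not claim that it is tight when the multiplicities are small.
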